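# Exact Approximation Thresholds for Failure-Independent Path Protection with Directed Arc Costs

Claude

*Autonomous unpublished manuscript*

Failure-independent path protection saves capacity by letting backup paths share it. Stidsen et al. solved the LP relaxation of the routing problem by column generation, proved the subproblem strongly $\mathcal{NP}$-hard, and left the complexity of the LP open. We determine how well this LP can be approximated under single arc or single link failures, when opposite arcs may have different costs. Unless $\mathcal P=\mathcal{NP}$, the best ratio attainable in polynomial time is exactly $4/3$ for one demand and exactly $\kappa$ for any fixed number $\kappa\ge2$ of demands. The latter ratio is attained by 1+1 protection, which shares nothing. On networks with $|A|$ arcs, 1+1 protection has ratio at most $|A|$, whereas ratio $|A|^{1-\varepsilon}$ is $\mathcal{NP}$-hard. For arc failures this hardness persists in acyclic networks. Finally, we show that solving the LP exactly is strongly $\mathcal{NP}$-hard even in bidirected networks in which all costs and volumes equal 1.

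**Keywords:** failure-independent path protection; approximation threshold; column generation; computational complexity

## 1. INTRODUCTION

A backbone network must keep carrying its traffic when a cable is cut, and the spare capacity needed for this is expensive. In Failure-Independent Path Protection (FIPP), each connection has a primary path and a disjoint backup path, which takes over wherever the primary path breaks. Two backup paths may share capacity if no failure interrupts both primary paths. We ask how much of this saving an efficient algorithm can be guaranteed to find.

We use the model of Stidsen, Petersen, Spoorendonk, Zachariasen, and Rasmussen [15]. The network is a directed graph $G=(V,A)$, and a unit of capacity on arc $a$ costs $c_a\ge0$. Each demand $k\in K$ sends a volume $\rho_k>0$ from a node $o_k$ to another node $d_k$. The capacity of an interrupted primary path is not released. In the *fractional* problem a demand may be divided among several pairs of paths, and in the *nonbifurcated* problem it may not.

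The main theorems of [15] state that the column generation subproblem of the fractional problem is strongly $\mathcal{NP}$-hard, both for single arc and for single link failures. Hardness of the fractional problem itself, posed there as an open question, is a stronger assertion: a polynomial algorithm for the subproblem would solve the LP by the ellipsoid method [9]. We prove the following.

- For both failure types and arbitrary arc costs, the approximation threshold of the fractional problem is exactly $4/3$ for one demand and exactly $\kappa$ for $\kappa\ge2$ demands. In terms of network size, ratio $|A|$ is attainable and ratio $|A|^{1-\varepsilon}$ is $\mathcal{NP}$-hard (Theorems 1–4).
- The exact problem is strongly $\mathcal{NP}$-hard in bidirected networks with unit costs and unit volumes (Theorem 5).
- For arc failures, ratio $|A|^{1-\varepsilon}$ is $\mathcal{NP}$-hard even in acyclic networks (Theorem 6).

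Section 2 describes two simple protection methods and reviews earlier work. Section 3 states the LP model and our tool for bounding it from below. Section 4 analyzes the simple methods, and Section 5 shows that their ratios cannot be improved. Section 6 treats unit cost networks and acyclic networks. Sections 7 and 8 contain open questions and conclusions.

## 2. PATH PROTECTION METHODS

### 2.1. *Two Simple Methods*

In *1+1 protection*, each demand reserves its whole volume on both paths of a cheapest disjoint pair. Such a pair can be found in polynomial time [16].

In *diverse path protection*, a demand of volume $\rho$ reserves $\rho/(j-1)$ on each of $j\ge2$ disjoint paths. Reservations of this kind were studied by Brightwell, Oriolo, and Shepherd [4]. They are fractional FIPP solutions: $j-1$ of the paths are primary paths, and the last is their common backup.

### 2.2. *Earlier Complexity Results*

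Orlowski and Pióro [12] survey the complexity of column generation subproblems for path-based protection. Tomaszewski, Pióro, and Żotkiewicz [17] prove hardness of related LP models when several links can fail together.

The closest earlier work is by Żotkiewicz, Pióro, and Tomaszewski [18]. They prove that most variants of failure-independent restoration in directed graphs are $\mathcal{NP}$-hard, by reductions from the partition problem and the two arc-disjoint paths problem. They also report hardness of approximation. We therefore claim neither $\mathcal{NP}$-hardness in directed graphs nor the use of two disjoint paths as new. We know [18] only through its abstract and cannot quote its ratio, so the reductions in Section 5 may overlap with theirs, particularly the one for a single demand.

We are not aware of earlier matching upper and lower bounds, or of earlier versions of Theorems 5 and 6. Acyclic networks call for a different technique, because the two disjoint paths problem is polynomial there [5].

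On the algorithmic side, Adjiashvili [1, Theorem 12] obtains disjoint paths from a fault-tolerant fractional capacity vector by scaling and truncating it. Applied to each demand separately, this gives ratio $2|K|$ for our problem. Section 4 refines that argument by treating primary and spare capacity differently.

## 3. LP MODEL AND LOWER BOUNDS

Each failure situation $s\in S$ has a set $F_s$ of failed arcs. In the *arc variant* these sets are the single arcs. In the *link variant* $G$ is bidirected, and they are the pairs of opposite arcs. Let $s(a)$ be the situation in which arc $a$ fails. A situation $s$ *hits* a path if the path contains an arc of $F_s$.

A *path pair* $\pi=(p^{\rm pri},p^{\rm bac})$ for demand $k$ consists of two simple $o_k$–$d_k$ paths such that no situation hits both. We assume that the set $P_k$ of these pairs is nonempty. Let $\lambda^k_\pi$ be the volume assigned to $\pi$, and put

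$$x_a^k=\sum_{\pi\in P_k:\ a\in p^{\rm pri}}\lambda_\pi^k,\qquad x_a=\sum_{k\in K}x_a^k,\qquad z_a^s=\sum_{k\in K}\ \sum_{\substack{\pi\in P_k:\ a\in p^{\rm bac}\\ s\text{ hits }p^{\rm pri}}}\lambda_\pi^k .$$

With $\theta_a$ denoting the capacity of arc $a$, the fractional problem is as follows.

**FIPP**

minimize:
$$\sum_{a\in A}c_a\theta_a \tag{1}$$

subject to:
$$\sum_{\pi\in P_k}\lambda_\pi^k=\rho_k\qquad\forall\,k\in K \tag{2}$$
$$x_a+z_a^s\le\theta_a\qquad\forall\,s\in S,\ a\in A \tag{3}$$
$$\lambda_\pi^k,\ \theta_a\ge0.$$

The optimal value is denoted OPT. In [15], constraint (2) is an inequality and (3) is imposed only for $a\notin F_s$. Neither difference affects OPT, because surplus volume can be discarded, $z_a^s=0$ for $a\in F_s$, and $|S|\ge2$.

### 3.1. *Lower Bounds from the Subproblem*

Choose numbers $\beta_a^s\ge0$ with $\sum_s\beta_a^s\le c_a$ for each arc $a$. Define the *price* of a path pair by

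$$\operatorname{price}(\pi)=\sum_{a\in p^{\rm pri}}c_a+\sum_{a\in p^{\rm bac}}\ \sum_{s\text{ hits }p^{\rm pri}}\beta_a^s. \tag{4}$$

When $\sum_s\beta_a^s=c_a$ for all $a$, this is the objective of the subproblem in [15], without its constant term. By (3),

$$c_a\theta_a\ \ge\ c_ax_a+c_a\max_sz_a^s\ \ge\ c_ax_a+\sum_s\beta_a^sz_a^s .$$

Summed over all arcs, the right-hand side equals $\sum_k\sum_\pi\lambda_\pi^k\operatorname{price}(\pi)$. This is weak duality in the form we need.

**Lemma 1.** *For every such $\beta$, we have $\mathrm{OPT}\ge\sum_k\rho_k\min_{\pi\in P_k}\operatorname{price}(\pi)$.*

To *charge arc $a$ to arc $f$* means to set $\beta_a^{s(f)}=c_a$. A backup path then pays $c_a$ for using $a$ whenever its primary path uses $f$. Unspecified values of $\beta$ are zero.

### 3.2. *From Arc Failures to Link Failures*

Take an instance of the arc variant with arc set $A$ and no two opposite arcs. Add the reverse of every arc at cost $2|A|$, and regard the result as an instance of the link variant. Every old solution remains feasible at the same cost.

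Extend $\beta$ by setting $\beta_a^s=2$ for every new arc $a$ and each of the $|A|$ situations $s$. A path pair that uses a new arc has price at least 2. Every other path pair is an old pair with its old price. We obtain:

**Lemma 2.** *This transformation preserves every solution and its cost. It also preserves every bound "all path pairs have price at least $b$" with $b\le2$.*

## 4. APPROXIMATION ALGORITHMS

A *cut* for a demand is the set $C$ of arcs leaving a node set that contains its origin but not its destination. We write $u(C)=\sum_{a\in C}u_a$ and use two standard facts about flows [2].

- If $u\in[0,1]^A$ and $u(C)\ge\mu$ for all cuts, there is a flow of value $\mu$ bounded by $u$. It is a convex combination of 0/1 flows. If $\mu$ is an integer, these can all be taken to have value $\mu$.
- A cheapest 0/1 flow of value $j$, if one exists, can be found in polynomial time. After directed cycles are removed, it consists of $j$ simple paths, no two of which use equal or opposite arcs.

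Fix an optimal solution of (1)–(3), and let $y_a=\theta_a-x_a\ge0$ be its spare capacity. Put

$$X_k=\sum_ac_ax_a^k,\qquad X=\sum_kX_k,\qquad Y=\sum_ac_ay_a,$$

so that $\mathrm{OPT}=X+Y$. For every cut $C$ of demand $k$ and every $f\in C$,

$$x^k(C)\ge\rho_k\qquad\text{and}\qquad(x^k+y)(C\setminus\{f\})\ge\rho_k. \tag{5}$$

The first inequality holds because every primary path crosses $C$. For the second, a primary path that avoids $f$ crosses $C\setminus\{f\}$. If the primary path contains $f$, then its backup path crosses $C\setminus\{f\}$ and is counted in $z^{s(f)}\le y$.

### 4.1. *Several Demands*

Let $D_k$ be the least total arc cost of a path pair for demand $k$, so that 1+1 protection costs $\sum_k\rho_kD_k$. Consider the capacities

$$u_a=\min\{1,\ (2x_a^k+y_a)/\rho_k\}$$

and a cut $C$ for demand $k$. If no arc of $C$ has $u_a=1$, the first inequality in (5) gives $u(C)\ge2$. If $u_f=1$ for some $f\in C$, the second gives $u(C\setminus\{f\})\ge1$, and again $u(C)\ge2$.

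Hence $D_k\le\sum_ac_au_a$, which implies $\rho_kD_k\le2X_k+Y$. Summing over the demands,

$$\sum_k\rho_kD_k\le2X+|K|\,Y\le\max\{2,|K|\}\cdot\mathrm{OPT}.$$

For a second bound, note that every pair in $P_k$ has total arc cost at least $D_k$, and that every primary path is hit by some situation. Therefore

$$\sum_k\rho_kD_k\le X+\sum_{s\in S}\sum_ac_az_a^s\le X+|S|\,Y\le|A|\cdot\mathrm{OPT}.$$

We have proved:

**Theorem 1.** *In both failure variants, 1+1 protection gives in polynomial time a nonbifurcated solution of cost at most $\min\{\max\{2,|K|\},|A|\}\cdot\mathrm{OPT}$.*

### 4.2. *One Demand*

Scale the volume to 1. For each feasible $j\ge2$, compute a cheapest 0/1 flow of value $j$ and use its paths for diverse path protection. Return the best of these solutions, and let $\Delta$ be its cost.

Every 0/1 flow of value $j$ costs at least $(j-1)\Delta$; for $j\le1$ this is trivial. By convexity, if $u\in[0,1]^A$ and $u(C)\ge\mu$ for all cuts, then

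$$(\mu-1)\Delta\le\sum_ac_au_a. \tag{6}$$

Let $\gamma=\max_ax_a>0$. When an arc attaining this maximum fails, backup paths of total volume at least $\gamma$ become active. Thus $y(C)\ge\gamma$ and $\theta(C)\ge1+\gamma$ for every cut. Define

$$\nu=\frac{2}{3\min\{\gamma,1/2\}}\ge\frac43,\qquad u_a=\min\{1,\nu\theta_a\}.$$

We claim that $u(C)\ge\nu+2/3$ for every cut $C$. Let $h$ be the number of arcs of $C$ with $u_a=1$.

- If $h=0$, then $u(C)\ge\nu(1+\gamma)\ge\nu+2/3$.
- If $h=1$, then (5) gives $u(C)\ge1+\nu$.
- If $h\ge2$ and $\gamma\ge1/2$, then $u(C)\ge2=\nu+2/3$.
- If $h\ge2$ and $\gamma<1/2$, the other arcs of $C$ carry primary volume at least $1-h\gamma$. Hence $u(C)\ge h+\nu(1-h\gamma)=\nu+h/3\ge\nu+2/3$.

Now (6) yields $(\nu-1/3)\Delta\le\nu\cdot\mathrm{OPT}$. Since $\nu\ge4/3$, we have $\nu/(\nu-1/3)\le4/3$. This proves:

**Theorem 2.** *In both failure variants, the fractional problem with one demand has a polynomial-time $4/3$-approximation algorithm.*

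## 5. $\mathcal{NP}$-HARDNESS OF BETTER RATIOS

The following problem is $\mathcal{NP}$-complete, by Fortune, Hopcroft, and Wyllie [5].

INSTANCE: A directed graph $J$ and distinct nodes $\sigma_1,\sigma_2,\tau_1,\tau_2$.

QUESTION: Does $J$ contain arc-disjoint paths from $\sigma_1$ to $\tau_1$ and from $\sigma_2$ to $\tau_2$?

By attaching new terminals and subdividing arcs, we may assume that no arc enters $\sigma_1$ or $\sigma_2$, that no arc leaves $\tau_1$ or $\tau_2$, and that there are no parallel or opposite arcs. We may also assume that $\tau_2$ is reachable from $\sigma_2$. Finally, we add the arcs $(\sigma_1,\tau_2)$ and $(\sigma_2,\tau_1)$. Neither requested path can use them, so the answer is unchanged.

### 5.1. *Several Demands*

Take $\kappa$ disjoint copies $J_1,\dots,J_\kappa$ of $J$, marking the terminals of $J_k$ with a superscript $k$. Add nodes $w$ and $w'$, and connect the copies in series by the arcs

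$$a^*=(w,\sigma_2^1),\qquad(\tau_2^k,\sigma_2^{k+1})\ \ (1\le k<\kappa),\qquad f^*=(\tau_2^\kappa,w').$$

For each $k$, add a unit demand between new nodes $o_k$ and $d_k$, together with the arcs

$$(o_k,\sigma_1^k),\qquad(o_k,w),\qquad(\tau_1^k,d_k),\qquad(w',d_k).$$

Arc $a^*$ costs 1 and all other arcs cost 0. Every demand $k$ has a path pair. One path uses $(\sigma_1^k,\tau_2^k)$ and continues through the later copies. The other passes through $w$ and the earlier copies and then uses $(\sigma_2^k,\tau_1^k)$.

Suppose that $J$ is a YES-instance, and fix the two disjoint paths. Route the primary path of demand $k$ along the $\sigma_1^k$–$\tau_1^k$ path. Route its backup through $w$, along the $\sigma_2$–$\tau_2$ path of every copy, and through $w'$. The primary paths avoid $a^*$ and are pairwise arc-disjoint. Capacity 1 on $a^*$ therefore suffices, and $\mathrm{OPT}\le1$.

Suppose that $J$ is a NO-instance, and consider any path pair for demand $k$. Its paths leave $o_k$ by different arcs and enter $d_k$ by different arcs. One enters $J_k$ at $\sigma_1^k$, while the other uses $a^*$ and enters $J_k$ at $\sigma_2^k$. One leaves $J_k$ at $\tau_1^k$, while the other leaves at $\tau_2^k$ and later uses $f^*$. No path can return to a copy it has left.

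As $J$ is a NO-instance, the path entering at $\sigma_1^k$ must be the one leaving at $\tau_2^k$. So one path of the pair contains $a^*$ and the other contains $f^*$. Charge $a^*$ to $f^*$. Whichever path is primary, the pair has price 1, and Lemma 1 gives $\mathrm{OPT}\ge\kappa$.

By Lemma 2, both conclusions carry over to link failures. Even after that transformation, the network has at most $b\kappa$ arcs, where $b=2|A(J)|+12$. For fixed $0<\varepsilon<1$ we may choose $\kappa=b^{\lceil1/\varepsilon\rceil}$. The reduction is still polynomial, and $|A|^{1-\varepsilon}\le\kappa^{(1+\varepsilon)(1-\varepsilon)}<\kappa$. We conclude:

**Theorem 3.** *In both failure variants, with arbitrary arc costs and any fixed number $\kappa\ge2$ of unit demands, it is $\mathcal{NP}$-hard to distinguish instances with a nonbifurcated solution of cost at most 1 from instances with $\mathrm{OPT}\ge\kappa$. If the number of demands is unrestricted, approximation within $|A|^{1-\varepsilon}$ is $\mathcal{NP}$-hard for every fixed $0<\varepsilon<1$.*

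With a single copy of $J$, a pair of price zero exists exactly in the YES-case. This recovers Theorem 1 of [15] with only one nonzero pairwise cost.

### 5.2. *One Demand*

Add to $J$ the nodes $o,d,w_1,w_2,w_3$ and three arcs of cost 1,

$$a_1=(\sigma_1,w_1),\qquad a_2=(\tau_2,w_2),\qquad a_3=(\tau_1,w_3).$$

For $j=1,2$, also add the arcs $g_j=(o,\sigma_j)$, $(w_3,w_j)$, and $f_j=(w_j,d)$. These arcs and the arcs of $J$ cost 0. There is one unit demand from $o$ to $d$, and every $o$–$d$ path contains exactly one of $a_1,a_2,a_3$. The following path pair always exists:

$$\pi_1=\big((o,\sigma_1,w_1,d),\ (o,\sigma_2,\tau_1,w_3,w_2,d)\big).$$

In a YES-instance we also have the pair

$$\pi_2=\big((o,\sigma_2,\dots,\tau_2,w_2,d),\ (o,\sigma_1,\dots,\tau_1,w_3,w_1,d)\big).$$

Give each pair volume $1/2$. The two primary paths are arc-disjoint, so capacity $1/2$ suffices on each of $a_1,a_2,a_3$. Hence $\mathrm{OPT}\le3/2$.

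In a NO-instance, charge $a_1$ to $f_2$, $a_2$ to $f_1$, and $a_3$ to $g_1$. A backup path through $a_1$ ends with $f_1$, so its primary path contains $f_2$. The case of $a_2$ is symmetric.

Now consider a backup path through $a_3$. If it started with $g_1$, it would contain a $\sigma_1$–$\tau_1$ path. The primary path would then start with $g_2$ and could use neither $a_1$ nor $a_3$, so it would contain a disjoint $\sigma_2$–$\tau_2$ path. This is impossible, and therefore the primary path starts with $g_1$.

Every pair thus has price 2, and $\mathrm{OPT}\ge2$. Together with Lemma 2, this proves:

**Theorem 4.** *In both failure variants, with arbitrary arc costs and one unit demand, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le3/2$ from $\mathrm{OPT}\ge2$.*

Theorems 1–4 give the thresholds.

**Corollary 1.** *Assume $\mathcal P\ne\mathcal{NP}$, and allow opposite arcs to have different costs. In both failure variants, the best polynomial-time approximation ratio for the fractional problem with a fixed number $\kappa$ of demands is exactly $\max\{4/3,\kappa\}$. For $\kappa\ge2$, the same holds for the nonbifurcated problem.*

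## 6. RESTRICTED NETWORKS

The reductions above depend on asymmetric costs and on directed cycles. We now remove each of these features in turn.

### 6.1. *The Two-Chain Graph*

Both constructions start from a variant of the clause and variable chains of [15]. Conflicts between the chains are encoded by forbidden pairs, an idea that goes back to [6]. Forbidden pairs are used for a different fractional rerouting problem in [11].

Take an instance of 3SAT [7] with $m\ge1$ clauses, allowing repeated literals. By adding clauses $(\chi\vee\chi\vee\bar\chi)$ or $(\chi\vee\bar\chi\vee\bar\chi)$, we may assume that each variable $\chi$ occurs positively and negatively equally often, and at least once. Number the literal occurrences $1,\dots,r$, where $r=3m$.

The acyclic graph $H$ consists of two chains $H_1$ and $H_2$ from $o$ to $d$, which share only these two nodes. A chain is a sequence of *blocks*, and a block consists of internally disjoint directed *branches* with common end nodes. Single arcs lead from $o$ to the first block, from each block to the next, and from the last block to $d$. A *segment* is a path of three arcs whose middle arc is *labeled*.

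- $H_1$ has one block per clause, with one branch for each occurrence $i$ in the clause. This branch is a segment with labeled arc $e_i^1$.
- $H_2$ has one block per variable, with one branch for each truth value. This branch is a concatenation of segments, with one labeled arc $e_i^2$ for each occurrence $i$ that the value makes false.

Every $o$–$d$ path in $H_1$ contains $m$ labeled arcs, and every such path in $H_2$ contains $r/2>m$. Within each chain, all $o$–$d$ paths have the same length.

Call $o$–$d$ paths $p_1$ in $H_1$ and $p_2$ in $H_2$ *compatible* if there is no $i$ with $e_i^1\in p_1$ and $e_i^2\in p_2$. The path $p_2$ chooses a truth assignment, and $p_1$ chooses an occurrence in each clause. Compatibility says that all chosen occurrences are true. Hence:

**Lemma 3.** *Compatible paths exist if and only if the formula is satisfiable.*

### 6.2. *Bidirected Networks with Unit Costs*

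Let $L$ be the length of an $o$–$d$ path in $H_1$ plus the length of one in $H_2$. For each occurrence $i$, add nodes $o_i,d_i$ and four new directed paths of $2L$ arcs, called *connectors*. Two lead from $o_i$ to the tails of $e_i^1$ and $e_i^2$. The other two lead from the heads of these arcs to $d_i$.

Call all arcs constructed so far *forward*, and add the reverse of each. Every arc costs 1, and every node has at most four neighbors. There are unit demands from $o$ to $d$ and from each $o_i$ to $d_i$. Put

$$T=r(8L+2)+L-r/2.$$

Suppose that $p_1$ and $p_2$ are compatible. Use them as the primary and backup path from $o$ to $d$. For demand $i$, route the primary path over $e_i^1$ and the backup path over $e_i^2$. The total length of all these paths is $r(8L+2)+L$. Each of the $r/2$ labeled arcs of $p_2$ carries just two backup paths, whose primary paths share no link. We save one unit on each such arc, so $\mathrm{OPT}\le T$.

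Suppose that the formula is unsatisfiable. Let $g_j$ be the first arc of $H_j$, and write $j'=3-j$. We charge arcs as follows.

- The arc $e_i^j$ and the reverse arc of $H_j$ that leaves its tail are both charged to $e_i^{j'}$.
- The unlabeled forward arcs of $H_j$ are charged to $g_{j'}$.
- The forward arcs of a connector are charged to the first forward arc of the other connector at the same node $o_i$ or $d_i$.
- In each connector, $L$ reverse arcs are charged to $g_1$ and the other $L$ to $g_2$.

Consider a path pair for demand $i$. Its two paths traverse all four connectors of $i$ in the forward direction, which contributes $8L$ to the price. If the primary path has at least two further arcs, the price is at least $8L+2$. Otherwise its only further arc is some $e_i^j$. The backup path then reaches the tail of $e_i^{j'}$ and must leave it by one of the two arcs charged to $e_i^j$. Again the price is at least $8L+2$.

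Next consider a path pair from $o$ to $d$. Its primary path starts with some $g_j$ and its backup path with $g_{j'}$. If either path enters a connector, then, being simple, it traverses both connectors at some $o_i$ or $d_i$, one of them in reverse. This alone contributes at least $L$ to the price.

Otherwise the two paths stay in different chains. A simple $o$–$d$ path within a chain uses only forward arcs. Every arc of the pair then contributes 1, except possibly the labeled arcs of the backup path. There are at most $r/2$ of those, and by Lemma 3 at least one of them contributes. In all cases the price is at least $L-r/2+1$.

Lemma 1 now gives $\mathrm{OPT}\ge T+1$. The argument applies to both failure variants. The decision problem lies in $\mathcal{NP}$, since an optimal basic solution of (1)–(3) has polynomially many nonzero entries, each of polynomial size. We have shown:

**Theorem 5.** *In both failure variants, deciding whether $\mathrm{OPT}\le T$ is $\mathcal{NP}$-complete, even for bidirected networks in which every node has at most four neighbors and all arc costs and demand volumes equal 1.*

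### 6.3. *Acyclic Networks*

We will overlay many copies of $H$, one per demand. Many demands should share each conflicting pair $(e_i^1,e_i^2)$, but no demand should be able to stray into another copy.

**6.3.1. Related Approaches.** Routing along lines whose directions are in convex position comes from Behrend [3] and Ruzsa and Szemerédi [14]. Keeping the graph sparse by changing one coordinate at a time comes from Hesse [10]. Our additional difficulty is that the two chains visit the labels in unrelated orders. We control one order by the lowest digit of a direction and the other by the highest. Digit arguments for linear equations appear in Ruzsa [13], and related hypergraph constructions in Ge and Shangguan [8].

**6.3.2. Lines.** Fix an integer $t\ge2$. Let $R$ be the maximum of $t$ and the numbers of nodes and arcs of $H$, and put $q=R^t$. Define

$$W=\{(\eta,\|\eta\|^2):\eta\in\{0,\dots,q-1\}^t\},\qquad B=\mathbb Z_{Rq}^{\,t}\times\mathbb Z_{(Rq)^2},$$

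where the norm is Euclidean. We regard the set $W$ of *digits* as a subset of the group $B$. Let $U=W^t$ be the set of *directions*, and let $\Gamma=B^{t+1}$. Then

$$|U|=R^{t^3},\qquad N:=|\Gamma|=R^{(t+1)^2(t+2)}.$$

For $\delta=(\delta_1,\delta_2)\in\mathbb Z^2$ and $v=(v_1,\dots,v_t)\in U$, define $\delta*v\in\Gamma$ by

$$(\delta*v)_i=\delta_1v_i+\delta_2v_{i-1}\qquad(1\le i\le t+1),$$

where $v_0=v_{t+1}=0$. This product is additive in $\delta$.

Let $\delta^1,\dots,\delta^n\in\mathbb Z^2$. Assume that, for one coordinate $j\in\{1,2\}$, the numbers $\delta_j^h$ are all positive and have sum at most $R$. Suppose that directions $v,v^1,\dots,v^n$ satisfy

$$\sum_h\delta^h*v^h=\sum_h\delta^h*v, \tag{7}$$

and that not all $v^h$ equal $v$. Among the indices at which some $v^h$ differs from $v$, let $i$ be the smallest if $j=1$ and the largest if $j=2$. Component $i$ of (7) in the first case, and component $i+1$ in the second, reduces to

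$$\sum_h\delta_j^h\,(v_i^h-v_i)=0\quad\text{in }B. \tag{8}$$

Computed over the integers, the first $t$ entries of this sum have absolute value below $Rq$. The last has absolute value below $Rtq^2\le(Rq)^2$. So (8) holds over the integers. Writing $v_i^h=(\eta^h,\|\eta^h\|^2)$ and $v_i=(\eta,\|\eta\|^2)$, we get

$$\sum_h\delta_j^h\|\eta^h-\eta\|^2=\sum_h\delta_j^h\big(\|\eta^h\|^2-\|\eta\|^2\big)-2\eta\cdot\sum_h\delta_j^h(\eta^h-\eta)=0.$$

Thus $v_i^h=v_i$ for all $h$, contrary to the choice of $i$. This proves:

**Lemma 4.** *If the vectors $\delta^h$ are positive in a common coordinate, with sum at most $R$ in that coordinate, then (7) implies $v^1=\dots=v^n=v$.*

A *line* is a pair $\omega=(b,v)\in\Gamma\times U$. Its value at a *position* $\xi\in\{0,\dots,R\}^2$ is $\omega(\xi)=b+\xi*v$. Suppose two lines agree at distinct positions $\xi$ and $\xi'$. Lemma 4, with $n=1$ and a suitable sign in $\delta^1=\pm(\xi-\xi')$, shows that they have the same direction, and hence also the same $b$. Therefore:

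**Lemma 5.** *A line is determined by its values at any two distinct positions.*

**6.3.3. The Network.** For $j=1,2$, contract the labeled arcs of $H_j$ and number the resulting nodes in topological order by distinct integers, giving $o$ the number 0 and $d$ the number $R$. This defines a function $n_j$ on the nodes of $H_j$. It increases strictly along unlabeled arcs and has a common value $n_j(e_i^j)$ at the two ends of $e_i^j$.

Assign a position $\xi(u)$ to each node $u$ of $H$.

- Set $\xi(o)=(0,0)$ and $\xi(d)=(R,R)$.
- The four end nodes of $e_i^1$ and $e_i^2$ get the position $\zeta_i=(n_1(e_i^1),n_2(e_i^2))$.
- Any other node $u$ gets $(n_1(u),0)$ if it lies in $H_1$, and $(0,n_2(u))$ if it lies in $H_2$.

On $H_j$, the $j$th coordinate of $\xi$ is $n_j$. In particular, the only nodes of $H_1$ at position $\zeta_i$ are the ends of $e_i^1$.

Form $H'$ by subdividing every unlabeled arc into $t$ arcs. Give each node $w$ of $H'$ a list of $t$ positions $\xi^1(w),\dots,\xi^t(w)$. For a node of $H$, all of them equal $\xi(w)$. Along the $\ell$th arc of the subdivision of $(u,u')$, the $\ell$th position changes from $\xi(u)$ to $\xi(u')$ and the others stay fixed.

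There is one unit demand for each $t$-tuple of lines $k=(\omega_1,\dots,\omega_t)$. Its *address* at $w$ is

$$k(w)=\big(\omega_1(\xi^1(w)),\dots,\omega_t(\xi^t(w))\big)\in\Gamma^t.$$

Let $H'_k$ be the copy of $H'$ on the nodes $(w,k(w))$, and put $o_k=(o,k(o))$ and $d_k=(d,k(d))$. The network $G$ is the union of these copies, with equal nodes and equal arcs identified. Every arc of $G$ lies *above* an arc of $H'$, so $G$ is acyclic. Arcs above the labeled arcs $e_i^2$ cost 1, and all other arcs cost 0.

An arc above a given arc of $H'$ is determined by the address of its tail and at most one direction. Above a labeled arc the address does not change, so there are at most $N^t$ arcs. Consequently

$$|K|=N^tR^{t^4},\qquad|A|\le tR\,N^t|U|\le R^{\,2+t(t+1)^2(t+2)+t^3}\le R^{(t+2)^4}. \tag{9}$$

For fixed $t$, the construction takes polynomial time.

**6.3.4. The Gap.** We first show that every $o_k$–$d_k$ path in $G$ lies in $H'_k$. Such a path lies above a path in one subdivided chain $H_j$. Fix $\ell$, and let $v$ be the direction of the $\ell$th line of $k$.

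The $\ell$th component of the address changes only on the $\ell$th arc of each subdivided arc $(u,u')$. There it changes by $(\xi(u')-\xi(u))*v'$ for some direction $v'$. The differences $\xi(u')-\xi(u)$ have positive $j$th coordinates and add up to $(R,R)$. The total change from $o_k$ to $d_k$ is $(R,R)*v$. By Lemma 4, every $v'$ equals $v$. Since this holds for all $\ell$, the path has address $k(w)$ above each of its nodes $w$, as claimed.

Suppose that the formula is unsatisfiable. Every demand has the same address at $e_i^1$ and at $e_i^2$. Charge each arc above $e_i^2$ to the arc above $e_i^1$ with the same address.

A path pair for demand $k$ lies in $H'_k$. It has one path in each chain, since each chain starts with a single arc. If the primary path lies above $H_2$, it costs at least 1. If it lies above $H_1$, then by Lemma 3 the backup path contains an arc of cost 1 charged to an arc of the primary path. Every pair thus has price at least 1, and

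$$\mathrm{OPT}\ge|K|=N^tR^{t^4}.$$

Suppose instead that $p_1$ and $p_2$ are compatible. Let every demand use its copy of $p_1$ as primary path and its copy of $p_2$ as backup path. Fix a failed arc $f$ above the subdivision of $p_1$, and an arc $a$ above some $e_i^2\in p_2$.

By compatibility, $p_1$ avoids $e_i^1$ and hence both of its ends. Each of the $t$ positions at the tail of $f$ is the position of a node of $p_1$, so it differs from $\zeta_i$. If a demand uses both $f$ and $a$, each of its lines therefore has prescribed values at two distinct positions. By Lemma 5, there is at most one such demand.

No primary path uses an arc of positive cost, so capacity 1 suffices on all these arcs. This nonbifurcated solution costs at most $rN^t\le RN^t$.

By (9), the ratio between the two cases is at least

$$R^{t^4-1}\ge|A|^{(t^4-1)/(t+2)^4}.$$

The last exponent tends to 1 as $t$ grows. We arrive at:

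**Theorem 6.** *For single arc failures and every fixed $0<\varepsilon<1$, both the fractional and the nonbifurcated problem are $\mathcal{NP}$-hard to approximate within $|A|^{1-\varepsilon}$, even in acyclic networks with unit demands and arc costs 0 and 1.*

## 7. FUTURE RESEARCH

The main remaining case is that of bidirected networks with symmetric costs. Our inapproximability results for link failures make one direction of each link expensive. Theorem 5 avoids this, but it excludes only exact algorithms, and we do not know whether the symmetric case has an approximation scheme.

Two further questions concern the parameters. Theorem 6 uses many demands, so it does not give the threshold for acyclic networks with a fixed number of demands. Also, our bounds have the best exponent in terms of the number of arcs, but they do not determine the best exponent in terms of the number of nodes.

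## 8. CONCLUSION

The hardness that Stidsen et al. found in the FIPP subproblem extends to the LP itself, even in bidirected networks with unit costs. With arbitrary arc costs, and unless $\mathcal P=\mathcal{NP}$, the best polynomial-time ratio is $4/3$ for one demand and $\kappa$ for $\kappa\ge2$ demands. For two or more demands, then, no polynomial-time algorithm can guarantee a better ratio than 1+1 protection.
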